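\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\aut}[1]{\mathcal{#1}}
\newcommand{\Sup}{\textsf{Sup}}
\newcommand{\Inf}{\textsf{Inf}}
\newcommand{\LimSup}{\textsf{LimSup}}
\newcommand{\LimInf}{\textsf{LimInf}}
\newcommand{\LimAvg}{\textsf{LimAvg}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\cyc}{\circlearrowright}

\begin{document}

\title{Panels of Memoryless Runtime Consultants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A \emph{runtime consultant}, as introduced by Fisman and Sudit, recommends at each step of a run actions that lead to the best value still achievable. For many objectives no consultant can offer all such actions, because a run that follows it could then postpone its goal forever. We ask how many consultants are needed to share the task. A \emph{panel} is a set of memoryless consultants, each of which guarantees the best value on its own. It is \emph{complete} if it offers every action that some consultant of this kind can offer. We show that every deterministic parity automaton, whatever its number of states and ranks, has a complete panel of eight consultants, and that seven do not always suffice. The exact numbers are two for \Sup, \LimSup\ and B\"uchi objectives, six for \LimInf, \LimAvg\ and co-B\"uchi objectives, and $8k$ for Rabin objectives with $k$ pairs. For the cyclic recommendations of a parity automaton the number is three. Panels of these sizes can be constructed in polynomial time, although it is NP-complete to decide whether a given parity automaton has a complete panel of two.
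\end{abstract}

\section{Introduction}

A runtime monitor observes an execution and reports that a specification has been violated. Fisman and Sudit~\cite{FS25} proposed to complement it with a \emph{runtime consultant} (RC), which tells a controller which actions keep the best outcome within reach. The controller may ignore this advice. If it follows the advice from some point on, it should obtain the best value available at that point. We call this requirement \emph{soundness}.

The controller usually has concerns of its own, so the consultant should not withhold good options. An RC is \emph{strong} if it offers every action that begins an optimal continuation. It is shown in~\cite{FS25} that strength and soundness conflict for \Sup, \LimSup, \LimInf, \LimAvg\ and $\omega$-regular properties. If the goal can be reached from $x$ by way of $y$, and from $y$ by way of $x$, then a consultant that offers both moves allows the run to alternate between $x$ and $y$ forever. For these objectives~\cite{FS25} constructs weak RCs, in the form of a table that stores a set of actions with each state.

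In the example, a second opinion restores what was lost. One sound table offers the move from $x$ to $y$, another offers the move from $y$ to $x$, and the controller chooses whom to follow. In this work we ask how many opinions are needed in general. We call an action at a state \emph{viable} if some sound table offers it. Equivalently, one can commit to taking it at every visit to that state without losing value. A set of sound tables that together offer all viable actions is a \emph{complete panel}.

One might expect the size of a complete panel to grow with the number of states, or at least with the number of ranks of a parity condition. With an adversary it does grow with the number of states, even for reachability (Remark~\ref{rem:games}). In the setting of~\cite{FS25}, which has no adversary, it does not. We determine the following worst-case sizes exactly.

\begin{center}
\begin{tabular}{l@{\qquad}c@{\qquad}l}
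\hline
Objective & Tables & \\
\hline
\Sup, \LimSup, B\"uchi & $2$ & Propositions~\ref{prop:operators},~\ref{prop:parity}\\
\LimInf, \LimAvg, co-B\"uchi & $6$ & Propositions~\ref{prop:operators},~\ref{prop:parity}\\
parity, with any number of ranks & $8$ & Proposition~\ref{prop:parity}\\
Rabin, with $k$ pairs & $8k$ & Proposition~\ref{prop:rabin}\\
parity, cyclic recommendations & $3$ & Proposition~\ref{prop:cyclic}\\
\hline
\end{tabular}
\end{center}

The last row concerns the second kind of consultant in~\cite{FS25}, which recommends the best ways of returning to the current state. There viability is no restriction: the three tables together offer exactly what a strong consultant would have to offer.

All the constructions take polynomial time. As a consequence, for a parity automaton one can efficiently find a single sound table that offers an eighth of the viable actions, under any nonnegative weighting of the actions (Corollary~\ref{cor:fraction}). Finding a \emph{smallest} complete panel is NP-hard (Proposition~\ref{prop:np}).

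The numbers six and eight come from a Helly property. If every four accepting cycles of a parity automaton share a state, then all of them do, and for co-B\"uchi automata three cycles are enough. Each of these cycles serves as the destination of two tables. Further arguments deal with actions at states that lie on all accepting cycles, and with automata that have disjoint accepting cycles.

\subsubsection*{Related Work}
In the language of games, a sound table is a memoryless permissive winning strategy in a one-player arena. Bernet, Janin and Walukiewicz~\cite{BJW02} construct, for parity games, one permissive strategy with memory that subsumes all memoryless ones. Other work measures permissiveness by penalties and optimizes a single strategy~\cite{BMOU11,DFKPU15}. Strategy templates~\cite{ANS23} represent many winning strategies at once, at the price of liveness obligations on their user; see~\cite{BCCKS26} for recent work in this direction on stochastic games. To our knowledge, the number of memoryless permissive strategies needed to cover all usable edges has not been studied.

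We build on two results about directed graphs. The first is the existence of low-high orders, due to Georgiadis and Tarjan~\cite{GT16}, which extends work of Whitty, of Plehn, and of Cheriyan and Reif on independent spanning trees. Our bound of two is a short deduction from it. The second is Kosaraju's theorem~\cite{Kos77} that if every three cycles of a digraph share a vertex, then all cycles do. This is the co-B\"uchi case of the Helly property above. Lemma~\ref{lem:helly} extends it to parity conditions, where three must be replaced by four.

Three proofs, including a constructive one of Kosaraju's theorem, are given in the appendix.

\section{Preliminaries}

Graphs are finite and directed, and may have loops and parallel edges. An edge $(u,v)$ has \emph{tail} $u$. Paths and cycles are simple, walks need not be, and closed walks have at least one edge. For a path or cycle $P$ we write $P[x,y]$ for its segment from $x$ to $y$. \emph{Disjoint} means vertex-disjoint. A \emph{lasso} is a path followed by an edge from its last vertex back to one of its vertices. A \emph{component} is a maximal strongly connected subgraph, possibly a single vertex. It is a \emph{bottom} component if no edge leaves it.

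An automaton $\aut A=(\Sigma,Q,q_0,\delta)$ is deterministic and complete, and all its states are reachable. We write $\aut A(u)$ for the state reached on $u\in\Sigma^*$. The graph of $\aut A$ has one edge for each \emph{transition} $(q,\sigma)$. Conversely, a strongly connected graph with at least one edge becomes an automaton once edges are duplicated to make all out-degrees equal. We describe examples as graphs; the duplicates play no role.

An automaton defines a value function $\mu$ on $\Sigma^\omega$ in one of three ways.
\begin{itemize}
\item The transitions have rational weights, and $\mu$ applies \Sup, \Inf, \LimSup, \LimInf\ or \LimAvg\ to the weights of the run. For \LimAvg\ either the lower or the upper limit of the averages may be used.
\item In a \emph{parity automaton} (DPA) the states have ranks in $\mathbb N$, and a run is accepting if the least rank that it visits infinitely often is even. A \emph{B\"uchi} automaton has ranks in $\{0,1\}$ and a \emph{co-B\"uchi} automaton has ranks in $\{1,2\}$.
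\item A \emph{Rabin automaton} has pairs $(I_1,F_1),\dots,(I_k,F_k)$ of sets of states. A run is accepting if for some $j$ it visits $I_j$ infinitely often and $F_j$ finitely often. A single pair $(I,F)$ is the parity condition with rank $1$ on $F$, rank $2$ on $I\setminus F$ and rank $3$ elsewhere.
\end{itemize}
In the last two cases $\mu$ is Boolean, and acceptance is the larger value.

The consultants of~\cite{FS25} for \Sup\ and \Inf\ keep the largest, respectively smallest, weight seen so far. We treat this weight as part of the state. If each transition is given the updated extreme as its weight, then \Sup\ becomes an instance of \LimSup, and \Inf\ an instance of \LimInf.

With this convention no value depends on a finite prefix of the run. Hence $\mu^{\leadsto}(u)=\sup_w\mu(uw)$ depends only on the state $q=\aut A(u)$, and we denote it by $\val(q)$. The set $\Sigma^{\leadsto}(u)$ consists of the first letters of the words $w$ that attain this supremum. We use the standard fact that for each of these objectives the best value of an infinite walk from a vertex is attained by a lasso. All states on an optimal lasso have the same value.

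\section{Definition of a panel}

\begin{definition}[Sound table]
A \emph{table} $c$ assigns to each state a nonempty set of letters. A word $w\in\Sigma^\omega$ \emph{follows $c$ after $u$} if $\sigma\in c(\aut A(uv))$ for every prefix $v\sigma$ of $w$. The table is \emph{sound} if $\mu(uw)=\mu^{\leadsto}(u)$ for every $u$ and every $w$ that follows $c$ after $u$.
\end{definition}

A sound table satisfies $c(\aut A(u))\subseteq\Sigma^{\leadsto}(u)$, so it is a $\leadsto$-RC in the sense of~\cite{FS25}. It is memoryless, in that its advice depends on the current state only. We identify a table with the set of transitions that it offers.

\begin{definition}[Panel]
A transition is \emph{viable} if it belongs to some sound table. A \emph{panel} is a set of sound tables. It is \emph{complete} if every viable transition belongs to one of its tables. The \emph{panel number} of $\aut A$ is the least size of a complete panel.
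\end{definition}

At runtime, the advice of a panel of constant size is found in constant time. Viable transitions preserve $\val$, so the controller may switch between members at will. It obtains the best value as long as it eventually stays with one of them.

\begin{example}[A second opinion]\label{ex:two}
Take states $x,y,z$, with $x$ initial, and all six edges between distinct states. Give $z$ rank $0$ and $x,y$ rank $1$. Alternatively, give weight $1$ to the edges entering $z$ and weight $0$ to the others, and use \LimSup. Omitting $(x,y)$ gives a sound table, and so does omitting $(y,x)$. No sound table has both, so the panel number is $2$. For \Sup\ the same conflict occurs between the copies of $x$ and $y$ in which the largest weight seen is $0$.
\end{example}

The next proposition shows which optimal actions fail to be viable. They are those after which every optimal run has to come back and choose differently, such as a self-loop that does nothing for the objective.

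\begin{proposition}[Viable transitions]\label{prop:viable}
A transition $(q,\sigma)$ is viable iff $\val(q)$ is attained by a run from $q$ that reads $\sigma$ at every visit to $q$. This holds iff $(q,\sigma)$ is the first edge of an optimal lasso.
\end{proposition}

\begin{proof}
If a sound table offers $(q,\sigma)$, follow it and choose $\sigma$ at every visit to $q$. Given such a run, delete the other transitions of $q$ and take a best lasso from $q$ in the remaining graph. This lasso is optimal and starts with $(q,\sigma)$.

Finally, given such a lasso, enter its transitions in a partial table and \emph{complete} the table as follows. While some state has no entry, follow an optimal lasso from that state, and enter its transitions until a state with an entry is reached. The new transitions preserve $\val$, and they lead either to the old entries or to an optimal cycle. The resulting table is therefore sound. \qed
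\end{proof}

\begin{remark}[Additional memory]
Our question is specific to tables. Fix a sound table $c$ and a bit $\beta\in\{1,2\}$ that flips whenever the run deviates from $c$. Let consultant $i$ answer as $c$ does if $\beta=i$, and offer all of $\Sigma^{\leadsto}(u)$ otherwise. Together the two consultants offer everything. Each is sound, since whoever follows it deviates from $c$ at most once. However, an action outside $c$ is offered only as a single exception. A table stands by each of its actions however often it is taken.
\end{remark}

\section{Properties of panels}

In this section $G=(V,E)$ is a graph with a rank on each vertex. A finite walk is \emph{accepting} if its least rank is even, and \emph{rejecting} otherwise. We call $G$ \emph{live} if every vertex can reach an accepting cycle.

A subgraph is \emph{sound} if each of its vertices has an outgoing edge in it and all its cycles are accepting. Every vertex of a closed walk lies on a cycle made of edges of that walk. Hence all closed walks of a sound subgraph are accepting, and all its infinite walks satisfy the parity condition. In a live graph the sound tables are thus the spanning sound subgraphs. The completion in Proposition~\ref{prop:viable} extends any sound subgraph of a live graph to a spanning one.

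An edge $e=(u,v)$ is \emph{viable} if it lies in a sound subgraph or, equivalently, starts a lasso $L_e$ whose cycle is accepting. Such a lasso can be found in polynomial time, by deleting the other edges out of $u$ and searching from $u$ for an accepting cycle. We write
\[
X_e=\{x\in V \mid x \text{ is reachable from } v \text{ in } G-u\},
\]
with $X_e=\emptyset$ if $e$ is a loop. All vertices of $L_e$ other than $u$ lie in $X_e$.

\subsection{Edges that lead towards a target, and edges that lead away}

\begin{lemma}[Two orders]\label{lem:two}
Let $G$ be strongly connected and let $\emptyset\ne T\subseteq V$. In polynomial time one can find acyclic edge sets $E_1,E_2$, each having $V\setminus T$ as its set of tails, such that $E_1\cup E_2$ contains every edge $e$ with tail outside $T$ and $X_e\cap T\neq\emptyset$.
\end{lemma}

\begin{proof}
Delete the edges out of $T$ and contract $T$ to a vertex $s$. Say that $u$ \emph{dominates} $v$ if every path from $v$ to $s$ contains $u$. This is the ancestor relation of a tree rooted at $s$. The theorem of Georgiadis and Tarjan~\cite{GT16}, applied to the reversed graph, gives in linear time a preorder traversal $<_1$ of this tree with the following property. Every $u\ne s$ either has an edge to its parent, or has edges to vertices $x$ and $y$ such that $x<_1u<_1y$ and $y$ is not a descendant of $u$.

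Let $<_2$ be the preorder traversal that visits the children of each vertex in the opposite order. Ancestors precede descendants in both orders, and unrelated vertices are ordered oppositely. Let $E_i$ consist of the edges $(u,v)$ with $v<_iu$. These sets are acyclic. Every $u\neq s$ has an edge in both: the edge to its parent, or else $(u,x)\in E_1$ and $(u,y)\in E_2$. If $e=(u,v)$ and $X_e$ meets $T$, then $u$ does not dominate $v$. So $v$ is a proper ancestor of $u$ or is unrelated to it, and $e\in E_1\cup E_2$. \qed
\end{proof}

We say that a nonempty sound subgraph $S$ \emph{serves} an edge $e$ if either $e\in S$, or $S$ avoids the tail of $e$ and meets $X_e$.

\begin{corollary}\label{cor:serve}
In a strongly connected graph, the edges served by $S$ are covered by two sound subgraphs.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:two} with $T=V(S)$. In $S\cup E_i$ every vertex has an outgoing edge and every cycle lies in $S$. \qed
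\end{proof}

Lemma~\ref{lem:two} says nothing about an edge after which the target can be reached only by passing through its tail again. For a single target vertex, all viable edges of this kind are compatible with each other.

\begin{lemma}[Edges that lead away]\label{lem:away}
Let $G$ be strongly connected and let $z\in V$. Let $F$ be a set of viable edges with $z\notin X_e$ for all $e\in F$. For any choice of the lassos $L_e$, one can find in polynomial time a sound subgraph that contains $F$ and is contained in $\bigcup_{e\in F}L_e$.
\end{lemma}

\begin{proof}
Let $W$ be the set of tails of $F$. For $e\in F$, let $L'_e$ be the part of $L_e$ up to and including its first edge that ends in $W$, or all of $L_e$ if there is no such edge. Form a graph $H$ from disjoint copies of the $L'_e$ by identifying the copies of each vertex of $W$. Every vertex of $H$ has an outgoing edge.

Suppose that $L'_e$ starts in $u$ and ends in $w\in W$. If $w=u$, then $L'_e=L_e$ is an accepting cycle. Otherwise $w\in X_e$. As $z\notin X_e$, every path of $G$ from $w$ to $z$ contains $u$, so $w$ is strictly farther from $z$ than $u$ is. Pieces of the second kind therefore lie on no cycle of $H$. Every cycle of $H$ is thus a copy of the cycle of some $L_e$, and $H$ is sound.

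We remove the extra copies by an exchange argument familiar from proofs of positional determinacy (e.g.,~\cite{GZ04}). Let $x\ne x'$ be copies of the same vertex. There cannot be rejecting paths both from $x$ to $x'$ and from $x'$ to $x$, since together they would form a rejecting closed walk. Say there is none from $x$ to $x'$. Delete $x'$ and its outgoing edges, and redirect its other incoming edges to $x$. A new cycle uses exactly one redirected edge. It comes from a path from $x$ to $x'$ with the same ranks, so it is accepting. Hence the graph remains sound.

Repeat this until each vertex has one copy. The vertices of $W$ had one copy from the start, so the edges of $F$ survive. \qed
\end{proof}

\subsection{A Helly property of accepting cycles}

A subgraph cannot serve the edges that leave it. We therefore look for a few sound subgraphs that have as little in common as possible.

\begin{lemma}[Four destinations]\label{lem:helly}
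Suppose that $G$ has an accepting cycle, and let $U$ be the set of vertices that lie on all accepting cycles. In polynomial time one can find at most four nonempty sound subgraphs such that
\begin{enumerate}
\item[(a)] every vertex outside $U$ is avoided by one of them, and
\item[(b)] every viable edge with tail in $U$ belongs to one of them.
\end{enumerate}
If all ranks are in $\{1,2\}$, then three subgraphs suffice.
\end{lemma}

In particular, if every four accepting cycles share a vertex, then all of them do.

\begin{proof}
For each $x\notin U$ fix an accepting cycle $A_x$ that avoids $x$. Let $K$ be the union of all accepting closed walks. It is computed by taking, for each even $r$, those components of the subgraph on ranks at least $r$ that contain an edge and a vertex of rank $r$. Each component of $K$ has an even least rank and contains an accepting cycle. If $K$ has more than one component, then $U=\emptyset$ and two disjoint accepting cycles prove the lemma.

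Assume therefore that $K$ is strongly connected. Let $z$ be a vertex of least rank in $K$, chosen in $U$ if possible. Every cycle of $K$ through $z$ is accepting. Let $D$ be the set of vertices common to all these cycles. Then $U\subseteq D$, and
\begin{equation}\label{eq:star}
\text{every closed walk of $K$ through $z$ contains all of $D$.}
\end{equation}

There are two cycles $C_1,C_2$ of $K$ through $z$ whose common vertices are exactly $D$. To find them, split $z$ into a source and a sink, and give capacity $2$ to the vertices of $D$ and capacity $1$ to the other vertices. Every vertex cut has capacity at least $2$, so there is an integral flow of value $2$. Its two paths are the required cycles.

Let $z=d_0,d_1,\dots,d_m$ be the vertices of $D$ in their order on $C_1$, and put $d_{m+1}=z$. If $1\le i<l<j\le m$, then every walk of $K$ from $d_i$ to $d_j$ contains $d_l$. Indeed, adding $C_1[z,d_i]$ and $C_1[d_j,z]$ to it gives a closed walk through $z$. Consequently,
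\begin{equation}\label{eq:interval}
\text{a closed walk of $K-z$ meets $D$ in an interval of $d_1,\dots,d_m$,}
\end{equation}
which may be empty. By~\eqref{eq:star}, this applies to $A_d$ for every $d\in D\setminus U$.

\smallskip\noindent\emph{Case 1: $U=\emptyset$.}
Condition (b) is void. The intervals of the cycles $A_d$, for $d\in D$, have empty intersection. Hence two of these cycles, $C_3$ and $C_4$ (possibly equal), share no vertex of $D$. The cycles $C_1,\dots,C_4$ satisfy (a).

If all ranks are in $\{1,2\}$, then the accepting cycles are exactly the cycles of $K$. By Kosaraju's theorem~\cite{Kos77}, three of them have no common vertex. Appendix~\ref{app:three} shows how to obtain these from $C_1,\dots,C_4$.

\smallskip\noindent\emph{Case 2: $U\neq\emptyset$.}
Let $R$ be the set of viable edges with tail in $U$. For $e\in R$ the cycle of $L_e$ contains the tail of $e$. So $L_e$ is itself an accepting cycle, and it lies in $K$. Let $R'$ consist of those $(u,v)\in R$ for which $u\ne z$ and every path of $K$ from $v$ to $z$ contains $u$. For $e\in R'$ the cycle $L_e$ avoids $z$.

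We first absorb $R\setminus R'$ into two subgraphs $S_1,S_2$ of $K$, starting from $S_i=C_i$. We maintain that $S_i$ is strongly connected, that $V(S_1)\cap V(S_2)=D$, and that every cycle of $S_i$ contains $z$. In particular, $S_i$ is sound.

Given $e=(u,v)\in R\setminus R'$, take a path $P$ of $K$ from $v$ to $z$, avoiding $u$ if $u\neq z$. Let $y$ be the first vertex of $P$ in $V(S_1)\cup V(S_2)$, say $y\in V(S_i)$. Add $e$ and $P[v,y]$ to $S_i$. As $u\in D$, the first two invariants are preserved. Suppose that a new cycle avoids $z$. Then $u$, $y$ and $z$ are distinct, and the old $S_i-z$ has a path from $y$ to $u$. Let $P'$ be a path from $z$ to $y$ in the old $S_i$. By~\eqref{eq:star}, the closed walk $P'\,P[y,z]$ contains $u$, so $u$ lies on $P'$. Thus the old $S_i-z$ also has a path from $u$ to $y$, and hence a cycle. This contradicts the third invariant for the old $S_i$.

If $z\in U$, then $R'=\emptyset$, and $U=D$ by~\eqref{eq:star}. So $S_1$ and $S_2$ satisfy (a) and (b). This covers ranks in $\{1,2\}$, where all vertices of $K$ have rank $2$ and $z$ was chosen in $U$.

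Suppose that $z\notin U$, and let $d_p$ and $d_q$ be the first and last vertices of $U$ among $d_1,\dots,d_m$. Every accepting cycle contains a walk from $d_p$ to $d_q$, so $U=\{d_p,\dots,d_q\}$. By~\eqref{eq:interval}, the cycle $S_3=A_{d_{p-1}}$ avoids $d_0,\dots,d_{p-1}$. It remains to find a nonempty sound $S_4$ that contains $R'$ and avoids $d_{q+1},\dots,d_m$.

If $R'=\emptyset$, take $S_4=A_{d_{q+1}}$. Otherwise consider $e=(u,v)\in R'$. The cycle $L_e$ contains no $d_l$ with $l>q$, since then $L_e[v,d_l]\,C_1[d_l,z]$ would lead from $v$ to $z$ and avoid $u$. Lemma~\ref{lem:away}, applied to $z$ and $R'$ in the graph $K$, gives the required $S_4$. \qed
\end{proof}

\subsection{A panel of constant size is always possible}

\begin{theorem}[Covering the viable edges]\label{thm:cover}
In a live ranked graph one can find, in polynomial time, $k$ spanning sound subgraphs that cover all viable edges, where
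\begin{enumerate}
\item $k=2$ if all ranks are in $\{0,1\}$;
\item $k=3$ if the least rank of every bottom component is even;
\item $k=6$ if all ranks are in $\{0,1,2\}$;
\item $k=8$ in general.
\end{enumerate}
\end{theorem}

\begin{proof}
By completion it suffices to find at most $k$ sound subgraphs. Assume first that $G$ is strongly connected.

For item~1, let $T$ be the set of vertices of rank $0$. Take $E_1,E_2$ from Lemma~\ref{lem:two} and add to each all edges with tail in $T$. Every cycle of the resulting subgraphs meets $T$, so they are sound. If $e$ is viable and its tail is outside $T$, then $L_e$ meets $T$ in a vertex of $X_e$, so $e$ is covered.

For item~2, do the same with $T=\{z\}$, where $z$ has least rank. The two subgraphs are sound and cover all edges $e$ with $z\in X_e$. Lemma~\ref{lem:away} covers the remaining viable edges with a third.

For item~4, take the subgraphs $S_i$ of Lemma~\ref{lem:helly}. If they serve all viable edges, Corollary~\ref{cor:serve} gives a cover of size at most $8$. Otherwise let $e$ be a viable edge that none of them serves. By (b) its tail $u$ is outside $U$, and by (a) some $S_i$ avoids $u$. This $S_i$ also avoids $X_e$, so it is disjoint from $L_e$. We have thus found two disjoint accepting cycles $B_1$ and $B_2$.

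In that case six subgraphs suffice. Choose a vertex $z_j$ on $B_j$ for $j=1,2$. By Lemma~\ref{lem:away}, one sound subgraph covers the viable edges $f$ with $z_1\notin X_f$, and another covers those with $z_2\notin X_f$. For every other viable edge $f$, the set $X_f$ meets both cycles, and one of the cycles avoids the tail of $f$. So $B_1$ or $B_2$ serves $f$, and Corollary~\ref{cor:serve} covers all these edges with four more subgraphs.

For item~3, use item~2 if rank $0$ occurs. Otherwise Lemma~\ref{lem:helly} gives at most three subgraphs $S_i$, and the argument for item~4 yields at most six in either case.

Now let $G$ be any live graph. For a bottom component $M$ let $M^+=M$. For any other component $M$, form $M^+$ by redirecting the edges that leave $M$ to a new vertex $r$ of rank $0$, and giving $r$ a loop and an edge into $M$. Every $M^+$ is live, strongly connected, and satisfies the hypothesis of the item in question. A viable edge with tail in $M$ is viable in $M^+$: if its lasso leaves $M$, end it with the loop at $r$.

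Cover each $M^+$ with $k$ spanning sound subgraphs. For $i\le k$, take the $i$-th subgraph of every $M^+$, drop $r$, restore the redirected edges, and form the union. Every vertex has an outgoing edge in this union, and every cycle lies within one component. The $k$ unions are therefore sound, and they cover all viable edges. \qed
\end{proof}

The algorithm does not test whether two disjoint accepting cycles exist, which is NP-hard (Appendix~\ref{app:np}). It uses such cycles only when its first attempt fails and produces them.

\subsection{A smaller panel is not always possible}

Our lower bounds of $6$, $8$ and $8k$ come from one construction. Under a Rabin condition, we call a closed walk accepting if repeating it forever gives an accepting run.

\begin{lemma}[Doubling]\label{lem:lower}
Let $B$ be a strongly connected graph with a Rabin condition and marked vertices $x_1,\dots,x_h$, where $h\ge2$. Suppose that every accepting cycle misses at most one marked vertex, and that every marked vertex is missed by some accepting cycle. Then some Rabin automaton with the same number of pairs has $2h$ viable transitions, no two of which lie in a common sound table. If the condition of $B$ is co-B\"uchi, so is that of the automaton.
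\end{lemma}

\begin{proof}
Split each $x_i$ into an edge $(x_i^-,x_i^+)$. The vertex $x_i^-$ receives the incoming edges of $x_i$, the vertex $x_i^+$ receives its outgoing edges, and both inherit its role in the acceptance condition. For every ordered pair $x,y$ of distinct vertices among these $2h$, add a \emph{detour} $x\to g\to y$ through a new vertex $g$. Put $g$ in every set $F_j$, so that every closed walk through a detour is rejecting. The \emph{special edges of index $i$} are the first edges of the two detours between $x_i^-$ and $x_i^+$.

Each special edge is viable. After its detour, take a second detour to $x_j^-$ for some $j\ne i$, and then go around an accepting cycle that misses $x_i$. This is an optimal lasso.

An accepting cycle is reachable from every state, so all closed walks of a sound table are accepting. Let $C$ be a cycle of such a table. For all indices $j$ but at most one, $C$ contains both $x_j^-$ and $x_j^+$. A special edge of such an index would form a rejecting closed walk with a segment of $C$. The two special edges of the remaining index would form a rejecting cycle with each other. So the table contains at most one special edge. \qed
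\end{proof}

\begin{remark}[An adversary]\label{rem:games}
If an adversary moves at some states, no constant bound holds, even for reachability. Let the controller choose at each of $u_1,\dots,u_n$ between moving to the target and moving from $u_i$ to $v_i$. At $v_i$ let the adversary move to any $u_j$ with $j\neq i$. Each move $(u_i,v_i)$ is part of a memoryless winning strategy. If two of them are offered, the play can cycle forever. So $n$ tables are needed.
\end{remark}

\section{Panels for the limit operators}

\begin{proposition}[Panels for the operators]\label{prop:operators}
The largest panel number of a weighted automaton is
\begin{enumerate}
\item $1$ for \Inf;
\item $2$ for \Sup\ and for \LimSup;
\item $6$ for \LimInf\ and for \LimAvg.
\end{enumerate}
For \Sup\ and \Inf\ the state includes the extreme weight seen so far. In each case a complete panel of at most this size can be constructed in polynomial time.
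\end{proposition}

Item~1 restates the existence of a strong RC for \Inf~\cite{FS25}. For the other operators, a sound table uses only transitions that preserve $\val$. On these transitions soundness is a B\"uchi condition for \LimSup, and a co-B\"uchi condition for \LimInf\ and \LimAvg. The proof is in Appendix~\ref{app:operators}. The lower bound in item~3 is the following example.

\begin{example}[Six are needed]\label{ex:six}
Let $B$ have three vertices, all marked and of rank $2$, and all six edges between distinct vertices. Lemma~\ref{lem:lower} gives a co-B\"uchi automaton with six pairwise incompatible viable transitions. Give weight $0$ to the edges of detours and weight $1$ to all others. Under \LimInf\ and \LimAvg\ every state has value $1$, and a table is sound iff none of its cycles uses a detour. So the sound tables are those of the co-B\"uchi automaton, and six are needed for all three objectives.
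\end{example}

\section{Panels for $\omega$-regular properties}

\subsection{Panels for the $\leadsto$-recommendations}

Call a state \emph{live} if some run from it is accepting. At any other state all continuations have the same value, and we let every table offer all of $\Sigma$.

\begin{proposition}[Panels for Rabin automata]\label{prop:rabin}
For every $k\geq1$, the largest panel number of a Rabin automaton with $k$ pairs is $8k$. A complete panel of at most this size can be constructed in polynomial time.
\end{proposition}

\begin{proof}
Regard each pair as a parity condition, and apply Theorem~\ref{thm:cover} to the subgraph on the states that are live for that pair. Complete each of the resulting $8k$ subgraphs to a sound table, as in Proposition~\ref{prop:viable}. A viable transition at a live state starts an accepting lasso. One of the pairs accepts this lasso, so the transition is covered.

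For the lower bound take $k$ groups of four marked vertices each. For each group $j$ we build a network $N_j$. Write $1,2,3,4$ for the vertices of the group. The network has two private vertices $s,t$ and the edges
\[
s\to1,\ \ s\to2,\ \ 1\to2,\ \ 1\to3,\ \ 2\to3,\ \ 2\to4,\ \ 3\to4,\ \ 3\to t,\ \ 4\to t.
\]
It also has a path from $t$ to $s$ whose inner vertices are all the marked vertices of the other groups. Subdivide every edge of $N_j$ by a private vertex. Let $B$ be the union of the networks, which share only the marked vertices. Let $I_j$ consist of the two vertices that subdivide $1\to2$ and $3\to4$ in $N_j$. Let $F_j$ consist of the private vertices of all other networks.

A cycle accepted by pair $j$ lies in $N_j$. It consists of the path from $t$ to $s$ and a path from $s$ to $t$ that uses $1\to2$ or $3\to4$. There are five such paths, and their marked vertices are
\[
123,\qquad 124,\qquad 134,\qquad 234,\qquad 1234.
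\]
So Lemma~\ref{lem:lower} applies with $h=4k$. \qed
\end{proof}

\begin{proposition}[Panels for parity automata]\label{prop:parity}
The largest panel number is
\begin{enumerate}
\item $2$ for B\"uchi automata;
\item $6$ for co-B\"uchi automata, and for DPAs with ranks in $\{0,1,2\}$;
\item $8$ for arbitrary DPAs, and already for DPAs with ranks in $\{1,2,3\}$.
\end{enumerate}
In each case a complete panel of at most this size can be constructed in polynomial time.
\end{proposition}

\begin{proof}
A table is sound iff its transitions from live states form a spanning sound subgraph of the graph on the live states. Theorem~\ref{thm:cover} thus gives the upper bounds. The lower bounds are Example~\ref{ex:two}, Example~\ref{ex:six}, and Proposition~\ref{prop:rabin} with $k=1$. \qed
\end{proof}

These bounds also determine how much a single consultant has to withhold.

\begin{corollary}[A single table]\label{cor:fraction}
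Consider one of the classes in Propositions~\ref{prop:operators}--\ref{prop:parity}, and let $N$ be its largest panel number. Given an automaton in the class and a nonnegative rational importance for each transition, one can find in polynomial time a sound table that carries at least $1/N$ of the total importance of the viable transitions. No larger fraction can be guaranteed.
\end{corollary}

\begin{proof}
Take the best member of the constructed panel. For tightness, each of our lower bounds exhibits $N$ viable transitions of which a sound table contains at most one. Give these importance $1$ and all others importance $0$. \qed
\end{proof}

Whether the panel number is $1$ can be decided in polynomial time, by checking whether the table of all viable transitions is sound. The next case is already hard.

\begin{proposition}[Smallest panels]\label{prop:np}
Deciding whether a DPA has panel number at most $2$ is NP-complete, even if all ranks are in $\{1,2,3\}$.
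\end{proposition}

We reduce from the problem of two disjoint paths; see Appendix~\ref{app:np}.

\subsection{Panels for the $\cyc$-recommendations}

The set $\Sigma^{\cyc}(u)$ of~\cite{FS25} consists of the first letters of the \emph{preferred cyclic extensions} of $u$. These are the words $v$ that close a walk on $\aut A(u)$, maximize $\mu(uv^\omega)$ among such words, and have no prefix that closes a walk of lower value.

Call a state $q$ of a DPA \emph{recurrent} if it lies on an accepting closed walk. At such a state, the shortest closed prefix of a preferred extension is preferred too. Hence a transition from $q$ is recommended iff it starts an accepting closed walk that returns to $q$ only at its end. Such a transition leads to a recurrent state. At the other states no cyclic extension is accepted, so there is nothing to guarantee, and every table may offer all of $\Sigma^{\cyc}(u)$.

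A \emph{sound $\cyc$-table} assigns to each recurrent state a nonempty set of recommended transitions, such that every run that follows it from a recurrent state is accepting.

\begin{proposition}[Panels for cyclic recommendations]\label{prop:cyclic}
For every DPA one can construct in polynomial time three sound $\cyc$-tables that together offer exactly $\Sigma^{\cyc}(u)$ after every $u$. Two do not always suffice.
\end{proposition}

\begin{proof}
Let $G^{\cyc}$ be the graph of recurrent states and their recommended transitions. Let $W$ be an accepting closed walk and $z$ a vertex of least rank on it. In the graph formed by $W$, choose one edge out of $z$, and for every other vertex the first edge of a shortest path to $z$. The chosen edges form a sound subgraph $T_W$, in which every vertex reaches $z$.

We have $T_W\subseteq G^{\cyc}$. Indeed, from a vertex $x$ take its chosen edge and follow $T_W$ to $z$. If $x\ne z$, continue along a path in $W$ from $z$ to $x$. This closed walk is accepting and returns to $x$ only at its end.

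It follows that $G^{\cyc}$ is live. Moreover, each edge $e$ of $G^{\cyc}$ starts an accepting closed walk $W$ in which it is the only edge out of its tail. Then $e\in T_W$, so $e$ is viable in $G^{\cyc}$. Finally, let $x$ have least rank in a bottom component of $G^{\cyc}$, and take an accepting $W$ through $x$. The corresponding $z$ is reachable from $x$, so it lies in the same component. Hence $x$ has the rank of $z$, which is even. Item~2 of Theorem~\ref{thm:cover} now covers all edges of $G^{\cyc}$ with three sound $\cyc$-tables.

For the lower bound take a state $z$ of rank $0$, states $g,g'$ of rank $1$, a state $y$ of rank $2$, and states $p,a,b$ of rank $3$. The edges are
\[
p\rightleftarrows z,\quad p\rightleftarrows a,\quad b\to p,\quad a\to y\to b,\quad a\to g\to b,\quad b\to g'\to a.
\]
The edges $(a,g)$, $(b,g')$ and $(p,a)$ are recommended, as witnessed by the closed walks $a\,g\,b\,p\,z\,p\,a$, \ $b\,g'a\,p\,z\,p\,a\,y\,b$ \ and \ $p\,a\,y\,b\,p$.

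No sound $\cyc$-table contains two of these three edges. If it contains $(a,g)$, then it omits $(b,g')$, so it contains $(b,p)$. The edge $(p,a)$ would then close the rejecting cycle $p\,a\,g\,b\,p$. If it contains $(b,g')$, then it omits $(a,g)$ and $(a,y)$, so it contains $(a,p)$. The edge $(p,a)$ would then close the rejecting cycle $p\,a\,p$. \qed
\end{proof}

\section{Conclusions}

A single sound table may have to withhold viable actions, but for the limit operators and for parity automata a constant number of tables withholds none. We have determined this constant in each case. It is at most eight, and it is six for \LimAvg. For Rabin automata it is eight per pair. The panels are built in polynomial time, and at runtime each member answers by a table lookup.

Two questions remain open. Our panels cover single actions, and one may ask how large a panel must be if every sequence of $t$ actions that some sound table allows is to be allowed by one member. We have also treated Boolean and quantitative objectives separately, and we do not know the panel numbers of their combinations.

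\appendix

\section{Omitted proofs}

\subsection{Three cycles in Case 1 of Lemma~\ref{lem:helly}}\label{app:three}

We keep the notation of that proof. All cycles of $K$ are accepting, and we construct at most three with no common vertex.

If $C_3$ or $C_4$ misses $D$, take it together with $C_1$ and $C_2$. If $C_3$ and $C_4$ are disjoint, take these two. Otherwise they form one closed walk of $K-z$, so by~\eqref{eq:interval} their intervals are adjacent. After exchanging their names if necessary, there is a $j$ with $1\le j<m$ such that $C_3$ contains $d_j$ but not $d_{j+1}$, and $C_4$ contains $d_{j+1}$ but not $d_j$.

The cycle $C_2$ visits $D$ in the same order as $C_1$. Indeed, if it visited $d_l$ before $d_i$ with $1\le i<l$, then $C_2[z,d_l]\,C_1[d_l,z]$ would miss $d_i$. So the paths $P_i=C_i[d_j,d_{j+1}]$, for $i=1,2$, share only their ends.

Traverse $C_3$ from $d_j$, and let $y$ be its last vertex in $P_1\cup P_2$ before it returns to $d_j$. Possibly $y=d_j$. By symmetry assume that $y$ lies on $P_1$. Let $C$ be the cycle that follows $P_1$ from $d_j$ to $y$ and then follows $C_3$ back to $d_j$. It avoids $d_{j+1}$ and meets $P_2$ only in $d_j$.

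Suppose that a vertex $x$ lies on $C$, $C_2$ and $C_4$. As $x$ lies on $C_4$, it is neither $z$ nor $d_j$, and so it is not on $P_2$. If $x$ precedes $d_j$ on $C_2$, then the closed walk $C_2[z,x]\,C_4[x,d_{j+1}]\,C_2[d_{j+1},z]$ misses $d_j$. If $x$ comes after $d_{j+1}$, then $C_2[z,d_j]\,C[d_j,x]\,C_2[x,z]$ misses $d_{j+1}$. Both contradict~\eqref{eq:star}. Hence $C$, $C_2$ and $C_4$ have no common vertex. \qed

\subsection{Proof of Proposition~\ref{prop:operators}}\label{app:operators}

The lower bounds are Examples~\ref{ex:two} and~\ref{ex:six}. For the upper bounds consider first \LimSup, \LimInf\ and \LimAvg, and write $\theta(e)$ for the weight of $e$. The function $\val$ does not increase along edges. Call an edge \emph{level} if both its ends have the same value $\lambda$. For \LimSup\ and \LimInf, call such an edge \emph{good} if $\theta(e)\ge\lambda$. For \LimAvg, call it good if it lies on a cycle of mean weight $\lambda$.

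We claim that a table is sound iff it uses only level edges and each of its cycles has
\begin{itemize}
\item at least one good edge, in the case of \LimSup;
\item only good edges, in the cases of \LimInf\ and \LimAvg.
\end{itemize}

These conditions are necessary, since an edge that is not level loses value, and since a run may repeat any cycle of the table forever. For sufficiency consider a run that follows the table. All its states have the same value $\lambda$, and its own value is at most $\lambda$. For \LimSup\ it takes good edges infinitely often, so its value is $\lambda$. In the other two cases it eventually takes only edges that lie on cycles of the table, and these are good. This settles \LimInf.

For \LimAvg, no cycle through states of value $\lambda$ has mean above $\lambda$. Hence there is a potential $\pi$ on these states with
\[
\theta(e)-\lambda\le\pi(u)-\pi(v)
\]
for every edge $e=(u,v)$ between them. Summing around a cycle shows that it has mean $\lambda$ iff equality holds on all its edges. So equality holds on all good edges. The weights along the run telescope, and their averages converge to $\lambda$. This proves the claim.

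The values and the good edges can be computed in polynomial time. For \LimAvg\ we use Karp's algorithm~\cite{Karp78} for the values and a shortest-path computation for $\pi$. The good edges are then those on cycles of the subgraph where equality holds.

Keep only the level edges and subdivide each by a new vertex. For \LimSup, give rank $0$ to the new vertices on good edges and rank $1$ to all other vertices. For \LimInf\ and \LimAvg, give rank $1$ to the new vertices on edges that are not good, and rank $2$ to all other vertices. Optimal lassos show that this ranked graph is live. By the claim, a sound table yields a sound subgraph. Conversely, a spanning sound subgraph yields a sound table, consisting of the transitions whose first half it contains. Items~1 and~3 of Theorem~\ref{thm:cover} now give complete panels of at most two and six tables, respectively.

With the extreme weight included in the state, \Sup\ is an instance of \LimSup\ of polynomial size. Likewise, \Inf\ is an instance of \LimInf\ in which weights never increase along a run. There every level edge is good, so the table of all level edges is sound and forms a complete panel by itself. \qed

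\subsection{Proof of Proposition~\ref{prop:np}}\label{app:np}

Soundness and viability can be checked in polynomial time, so the problem is in NP. For hardness we use the following problem, which is NP-complete~\cite{FHW80}. Given a loopless digraph and distinct vertices $s_1,t_1,s_2,t_2$, are there disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$?

Give all vertices rank $3$. For $i=1,2$ add a vertex $z_i$ of rank $2$ and edges $t_i\to z_i\to s_i$. The two paths exist iff there are two disjoint accepting cycles. If there is no accepting cycle, or some vertex lies on all of them, the answer is negative. We then output a fixed DPA with ranks in $\{1,2,3\}$ and panel number $8$.

Otherwise let $G_0$ be the subgraph on the vertices that can reach an accepting cycle. Form $G$ by adding a vertex $h$ of rank $1$, with edges to and from every vertex of $G_0$. Every closed walk through $h$ is rejecting. Every edge $(x,h)$ is viable, because from $h$ we can enter an accepting cycle that avoids $x$.

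Suppose that $H_1,H_2$ form a complete panel of $G$. Let $C_i$ be a cycle of $H_i$ that is reachable from $h$ in $H_i$. It is accepting. If $x$ lies on $C_i$, then $(x,h)\notin H_i$, since this edge would close a walk through $h$. Every edge $(x,h)$ lies in $H_1$ or $H_2$, so $C_1$ and $C_2$ are disjoint.

Conversely, let $C_1$ and $C_2$ be disjoint accepting cycles, with $z_i$ on $C_i$. Let $V_1$ be the set of vertices that can reach $C_1$ in $G_0-V(C_2)$, and let $V_2$ be the rest of $G_0$. Every vertex of $V_i$ can reach $z_i$ within $V_i$. For $V_1$ this is immediate. For a vertex of $V_2$, take a shortest path in $G_0$ to $C_1\cup C_2$. It contains no vertex of $V_1$, so it ends on $C_2$.

Order $V_i$ linearly by the distance to $z_i$ within $V_i$, breaking ties arbitrarily. Let $H_1$ consist of
\begin{itemize}
\item the edges within $V_1$ that descend in the order or have tail $z_1$;
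\item the edges from $h$ to $V_1$, and the edges from $V_2$ to $V_1\cup\{h\}$;
\item the edges within $V_2$ that ascend in the order.
\end{itemize}
Every vertex has an outgoing edge in $H_1$. Every cycle of $H_1$ lies in $V_1$ and contains $z_1$, so $H_1$ is sound. Define $H_2$ by exchanging the indices $1$ and $2$. Then $H_1\cup H_2$ contains every edge of $G$, and the panel number is at most $2$. \qed

\end{document}
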